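# Distributed Asynchronous Mixed-Integer Linear Programming with an Order-Optimal Slater Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fina, Petersen, and Hale showed that a network of agents can approximately solve a mixed-integer linear program (MILP) by relaxing and rounding, provided that Slater's condition still holds after each constraint is tightened by half the 1-norm of its row. We replace this margin by a constant multiple of the largest Euclidean norm of a *column*. The new margin is independent of the row lengths and of the problem size, and it is optimal up to the constant. It is attained by a randomized algorithm in which primal and dual agents exchange numbers only with their neighbors, under arbitrary finite delays. The rounding is unbiased and takes $\Delta\cdot\mathrm{polylog}$ rounds, where $\Delta$ bounds the number of nonzeros in a row or column. With long messages, polylogarithmically many rounds suffice for every matrix. We also obtain feasibility in finite time and a suboptimality bound in which column norms replace row norms.

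## I. Introduction

Assignment, scheduling, and planning problems in large networks often lead to MILPs whose data are spread over many agents. Linear relaxations of such problems are well suited to distributed computation. The harder step is to turn a relaxed solution into an integer one without violating a constraint.

Fina, Petersen, and Hale [1] do this with the inner parallel sets of Neumann, Stein, and Sudermann-Merx [2], [3]. Let $F$ be the matrix that multiplies the integer variables, with rows $f_i^\top$. Rounding to the nearest integer changes row $i$ by at most $\frac12\|f_i\|_1$. Theorems 1 and 2 of [1] guarantee feasibility when the relaxation, tightened by this margin, satisfies Slater's condition. Theorem 3 of [1] bounds the suboptimality in terms of the same margin. A constraint on many variables must therefore be very loose. In addition, the guarantee concerns an exact saddle point rather than a finite iterate.

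In this paper the agents coordinate their rounding errors so that the errors cancel. Let $\kappa_1$ and $\kappa_2$ be the largest 1-norm and the largest 2-norm of a column of $F$. We show that the margin $\min\{\kappa_1/0.9,\ C_0\kappa_2\}$ suffices, where $C_0$ is an absolute constant.

Roundings of this quality are known in the centralized setting. Errors of order $\kappa_1$ go back to [4], [5]. The bound of order $\kappa_2$ is the Komlós conjecture, which Guo, Fang, and Lu proved [6] and then made algorithmic [7]; see [8], [9] for faster algorithms. These methods use global linear algebra.

Less is known for networks. Distributed degree splitting [10], [11] treats incidence matrices of graphs. The distributed local lemma gives errors of order $\sqrt{\Delta\log\Delta}$ for rows with $\Delta$ unit entries [12]. Online balancing [13] can be scheduled on a network, but its error bound exceeds $\kappa_2$ by the square root of a logarithm of the problem size. Decomposition methods for MILPs [14], [15] use a tightening that grows with the number of coupling constraints. To our knowledge, no earlier algorithm attains error $O(\kappa_2)$ in a number of rounds independent of the network's diameter.

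Our rounding builds on [7]. From that work we take the removal of dominant entries, the row scales, and the use of a weighted Gram matrix with a diagonal reserve to limit the number of protected rows. The energy correction and exponential weights used there come from [16], [17]. We add two ingredients that make the method local. First, in place of the eigenspace constraints of [7], we use one sparse equation and one auxiliary unknown per variable, and we prove that these leave enough freedom to move. Second, in place of a globally chosen direction or covariance [7], [18], each variable adapts its own gain.

The contributions are these:

- We guarantee feasibility in finite time under Slater's condition with a column-norm margin (Theorem 1).
- We bound the suboptimality in terms of this margin, with no expected loss from rounding (Corollary 1).
- We give a distributed rounding algorithm that attains the Komlós bound (Algorithm 1 and Theorem 2).
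- We show that the order of the margin is optimal and that a constant number of rounds cannot suffice (Propositions 1 and 2).

Section II states the problem and the main theorem. Section III solves the relaxation, and Section IV develops the rounding. Section V gives an example and the lower bounds, and Section VI closes the paper.

**Notation and Terminology.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the semidefinite order. Inequalities, powers, and logarithms of vectors are entrywise, and $\mathbf 1$ is the all-ones vector. A superscript $+$ marks the value after one step. Agents compute exactly with real numbers.

## II. Formulating Relaxed MILPs

**Problem 1 (Original MILP).**
$$\text{minimize } c^\top z\quad\text{subject to}\quad z=(x,y)\in Z,\quad y\in\mathbb Z^m,\quad Ex+Fy\le h,$$
where $E\in\mathbb R^{p\times n}$, $F\in\mathbb R^{p\times m}$, and $h\in\mathbb R^p$.

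We write $d$ for the part of $c$ that multiplies $y$. The number $\Delta\ge1$ bounds the number of nonzeros in each row and each column of $F$.

**Assumption 1.** The set $Z\subset\mathbb R^{n+m}$ is a nonempty compact box whose last $m$ sides have integer endpoints.

**Definition 1 (Admissible Margins).** Let $C_0=4\cdot10^9$. For $\mu\in\mathbb R^p_+$, put $\mathcal I=\{i:\mu_i<\|f_i\|_1\}$. We call $\mu$ *admissible* if it is positive on $\mathcal I$ and one of the following holds:
$$\text{(A1)}\ \ \max_j\sum_{i\in\mathcal I}\frac{|F_{ij}|}{\mu_i}\le0.9,\qquad\qquad\text{(A2)}\ \ \max_j\sum_{i\in\mathcal I}\frac{F_{ij}^2}{\mu_i^2}\le\frac1{C_0^2}.$$

In particular, $\mu=\kappa\mathbf 1$ is admissible for $\kappa=\min\{\kappa_1/0.9,\ C_0\kappa_2\}$.

**Problem 2 (Relaxed LP).** For an admissible $\mu$,
$$\text{minimize } c^\top z\quad\text{subject to}\quad z=(x,y)\in Z,\quad Ex+Fy\le h-\mu .$$
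Its optimal value is denoted $\mathrm{OPT}(\mu)$.

**Assumption 2 (Slater's Condition).** There are $\bar z=(\bar x,\bar y)\in Z$ and a vector $\bar s>0$ with $E\bar x+F\bar y\le h-\mu-\bar s$.

Let $\Gamma>0$ bound the oscillation of $c^\top z$ on $Z$. Let $w\ge1$ bound the oscillation of $(Ex+Fy)_i/\bar s_i$ on $Z$ for every $i$.

The network is that of [1]. Primal agents own blocks of variables, and dual agents own blocks of rows. A primal and a dual agent are *essential neighbors* if a nonzero of $(E\ F)$ links them. No other agents communicate. Each agent knows its own data and the scalar parameters of the algorithm. In a *round*, each agent computes and sends one message to each essential neighbor. Messages are *short* if they carry $O(1)$ numbers per linking nonzero.

**Assumption 3.** Every computation finishes, and every message arrives, in finite time.

**Theorem 1 (Feasibility at a Column-Norm Margin).** *Let Assumptions 1–3 hold and let $\varepsilon,\eta\in(0,1)$. Put $L=\max\{L_0,\lceil\log((m+p)/\eta)\rceil\}$, where the integer $L_0$ is an absolute constant. Algorithm 1 returns $\tilde z=(x,\tilde y)\in Z$ with $\tilde y\in\mathbb Z^m$, and the following hold.*

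1. *With probability at least $1-\eta$, the point $\tilde z$ is feasible for Problem 1.*
2. *We have $\mathbb E\,c^\top\tilde z\le\mathrm{OPT}(\mu)+3\varepsilon\Gamma$ and $\operatorname{Var}(c^\top\tilde z)\le2000\|d\|^2$.*
3. *With short messages, the number of rounds is*
$$O\big(w^3\varepsilon^{-4}\log^3(3p/\varepsilon)\big)+O(\Delta L^8).$$
*With messages of unrestricted length, the second term becomes $O(L^6)$. Local computation is polynomial in both cases.*
4. *If the rounding is restarted whenever a dual agent sees a violated row, then almost surely the agents settle on a feasible point in finite time. Its expected cost is at most $\mathrm{OPT}(\mu)+(3\varepsilon+\eta)\Gamma$.*

*Proof:* See Section IV-C. ∎

**Remark 1.** In [1], the vector $h$ is first increased in a way that admits no new mixed-integer points. The same preprocessing may be used here. Neither Slater assumption implies the other in general, although $\mu_i=\|f_i\|_1$ is always admissible. When the assumption of [1] holds, Lemma 1 below also applies to the relaxation used there, and nearest rounding of its output is feasible. Thus no problem covered by [1] is lost.

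## III. Lagrangian Setup and Analysis

### A. Solving the Relaxation

We regularize the multipliers with an entropy term. Maximizing over them gives an exponential penalty, which we minimize by conditional gradient steps. This method is standard [20]. We record the version we need because it reaches the feasible set of Problem 2 in finitely many local steps.

Put $k=\varepsilon^{-1}\log(3p/\varepsilon)$ and $\delta=\varepsilon/(8k^2w^2)$, and define
$$\psi_i(z)=\frac{(Ex+Fy-h+\mu)_i}{\bar s_i}+\varepsilon,\qquad \mathrm{Pen}(z)=\frac{\varepsilon\Gamma}{p}\sum_{i=1}^pe^{k\psi_i(z)}.$$
Starting anywhere in $Z$, iterate
$$z^+=z+\delta(z^\sharp-z),\qquad z^\sharp\in\arg\min_{z'\in Z}\ (c+\nabla\mathrm{Pen}(z))^\top z'.\tag{1}$$
Dual agents compute the multipliers $\varepsilon\Gamma ke^{k\psi_i(z)}/(p\bar s_i)$. Since $Z$ is a box, each entry of $z^\sharp$ is determined by the sign of one partial derivative. A step therefore takes two rounds.

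**Lemma 1.** *After $O(w^3\varepsilon^{-4}\log^3(3p/\varepsilon))$ steps of (1), the iterate is feasible for Problem 2 and has cost at most $\mathrm{OPT}(\mu)+3\varepsilon\Gamma$.*

*Proof:* See Appendix A. ∎

### B. Suboptimality Bounds

Take $\mu=\kappa\mathbf 1$. Let $\sigma$ be a Hoffman constant for Problem 2, in the sense that every $z\in Z$ is within Euclidean distance $\sigma\|\max\{0,Ex+Fy-h+\mu\}\|_\infty$ of its feasible set.

**Corollary 1 (Suboptimality Error Bound).** *If $z^*$ solves Problem 1, then*
$$\mathbb E\,c^\top\tilde z-c^\top z^*\le\|c\|\,\sigma\min\{\kappa_1/0.9,\ C_0\kappa_2\}+3\varepsilon\Gamma .$$

*Proof:* The point $z^*$ violates each row of Problem 2 by at most $\kappa$. Hence $\mathrm{OPT}(\mu)\le c^\top z^*+\|c\|\sigma\kappa$, and Theorem 1 applies. ∎

The bound in [1, Theorem 3] is $\frac12\|c\|(\sigma\max_i\|f_i\|_1+1)+\frac12\|d\|_1$ plus a regularization error, with a Hoffman constant defined there for Euclidean residuals and without the box. Apart from this convention, Corollary 1 replaces the row norm by a column norm and removes the terms $\frac12\|c\|$ and $\frac12\|d\|_1$.

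## IV. Distributed Algorithm

We now round a given $y\in\mathbb R^m$. Each entry will move by less than one, so rows outside $\mathcal I$ can be ignored. For $i\in\mathcal I$, set $a_{ij}=F_{ij}/(0.9\mu_i)$ under (A1) and $a_{ij}=C_0F_{ij}/\mu_i$ under (A2). The columns of $(a_{ij})$ then have 1-norm, respectively 2-norm, at most one.

### A. Algorithm Definition

We use the constants
$$Q=2^{12},\quad\Lambda_1=24Q,\quad\Lambda=300\Lambda_1,\quad W^*=4Q\Lambda,\quad\beta=\tfrac1{240},\quad\gamma=10^{-6},$$
and the parameters
$$\tau=\frac1L,\qquad R=\sqrt{8L},\qquad g_0=\frac1{12000L^2},\qquad t_{\max}=\frac1{\tau^2g_0}=12000L^4.$$
Note that $m+p\le e^L$. We take $L_0$ large enough that $\tau R\le\frac14$ and that the comparisons below between powers of $L$ and exponentials in $L$ hold.

**Primal variables.** Variable $j$ stores a position $u_j$, initially $y_j-\lfloor y_j\rfloor$, and a gain $g_j$, initially $1$. Put $s_j=u_j(1-u_j)$ and $b_j=s_j\sqrt{g_j}$. The *active* set is $J=\{j:s_j>e^{-3L}\}$, and $\nu=|J|$. All other variables are frozen. Given a direction $\zeta\in[-R,R]^J$, each active variable updates by
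$$u_j^+=u_j+\tau b_j\zeta_j,\qquad g_j^+=\min\big\{1,\ g_j+\tau^2\big(g_j\zeta_j^2-\beta(g_j-g_0)\big)\big\}.\tag{2}$$
This keeps $u_j\in(0,1)$ and $g_j\in[g_0,1]$, and it gives $s_j^+/s_j\in[\frac34,\frac54]$. The *energy* of variable $j$ and its derivative in $u_j$ are
$$\phi_j=3s_j+s_j^2g_j\in[0,1],\qquad\phi_j'=(3+2s_jg_j)(1-2u_j).$$

The direction will lie close to the kernel of a matrix $C$. Under (A1), the rows of $C$ are the linear forms $20\sum_{j\in J}a_{ij}b_j\zeta_j$, one for each $i$ with $\sum_{j\in J}|a_{ij}|>\frac{21}{20}$. In that case we set $H=\emptyset$ and $\Phi=0$ below, and there are no weights. The rest of this subsection defines $C$ under (A2).

**Dual variables.** Row $i$ stores a set $J_i$, initially its support, with mass $m_i=\sum_{j\in J_i}a_{ij}^2$. Before each step it performs the following *cleanup*, adapted from [7].

1. Remove the frozen variables from $J_i$.
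2. While some $j\in J_i$ has $a_{ij}^2>m_i/Q$, *prune* it from $J_i$ and recompute $m_i$.
3. If $m_i>Q$, the row is *heavy* and has scale $q_i=2Q$. If $0<m_i\le Q$, it is *light*, and $q_i$ is the least number of the form $2^l$, $l\in\mathbb Z$, with $q_i\ge m_i$. If $m_i=0$, then $q_i=0$.
4. At the first step, and whenever $q_i$ changes, reset the weight to $W_i=q_i^2$.

For a light row, define $r_i,\alpha_i\in\mathbb R^J$, supported on $J_i$, and a number $V_i$ by
$$r_{ij}=\frac{a_{ij}^2}{q_i},\qquad\alpha_{ij}=\Big(\frac{a_{ij}}{\sqrt{q_i}}+r_{ij}\phi_j'\Big)b_j,\qquad V_i=\sum_jr_{ij}b_j^2.$$
The cleanup rules and $|\phi_j'|\le\frac72$ give
$$\tfrac12<\|r_i\|_1\le1,\qquad r_{ij}\le\|r_i\|_1/Q,\qquad\|\alpha_i\|^2\le2V_i\le\tfrac18.\tag{3}$$
With $\chi_i=\alpha_i^\top\zeta$, the weight of a light row updates by
$$W_i^+=W_i\exp\big(\gamma\tau\chi_i-\tfrac12\gamma\beta\tau^2V_i\big).\tag{4}$$

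**Loads.** Define the $J\times J$ matrix
$$M=I+\sum_iq_i\operatorname{diag}(a_{ij}^2)_{j\in J}+\sum_{i\text{ light}}W_i\,r_ir_i^\top .$$
Starting from $v=\mathbf 1$, the agents perform $L^2$ iterations of $v\leftarrow(Mv)^{(L-1)/(L+1)}$, a nonlinear power method in the spirit of [21]. For $j,l\in J$ and light $i$, put
$$\ell_j=\frac{(Mv)_j}{v_j},\qquad T_{jl}=\frac{M_{jl}v_l}{(Mv)_j},\qquad K_{ji}=\frac{W_ir_{ij}\,r_i^\top v}{(Mv)_j}.$$
We call $\ell_j$ the *load* of $j$, and we let $H=\{j:\ell_j>\Lambda_1\}$. The rows of $T$ sum to one, and those of $K$ sum to at most one.

Starting from $U=\mathbf 1$, the agents then perform $L$ iterations of $U\leftarrow KV+\frac12TU$. This map is monotone, and its first application decreases $U$. Hence
$$KV+\tfrac12TU\le U\le\mathbf 1,\qquad U>0.\tag{5}$$

**The matrix $C$.** Introduce auxiliary unknowns $\zeta'\in\mathbb R^H$. Put $\theta_j=\sqrt{U_j}\,\zeta'_j$ for $j\in H$, and $\theta_j=0$ otherwise. The rows of $C$ are the following linear forms in $(\zeta,\zeta')\in\mathbb R^J\times\mathbb R^H$:

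- (C1) $\sum_{j\in J}a_{ij}b_j\zeta_j$, for each heavy row $i$;
- (C2) $\chi_i$, for each light row $i$ with $W_i\ge W^*$;
- (C3) $(K\chi+T\theta-\theta)_j/\sqrt{U_j}$, for each $j\in H$.

When (C3) vanishes, rescaling each $v_j$ by $e^{\gamma\tau\theta_j}$ cancels the first-order change of every high load.

Write the forms (C3) as $G\zeta-(I-S)\zeta'$, where $S_{jl}=T_{jl}\sqrt{U_l/U_j}$ for $j,l\in H$. By Jensen's inequality, (3), and (5), row $j$ of $G$ has squared norm at most $2(KV)_j/U_j\le2$. Row $j$ of $S$ has squared norm at most $(TU)_j/U_j\le2$, and $S_{jj}\in[0,1]$. Thus
$$\|G_{j\cdot}\|^2\le2,\qquad\|(I-S)_{j\cdot}\|^2\le3.\tag{6}$$

### B. Communications and Algorithm Statement

Asynchrony is handled by Awerbuch's local synchronizer [19]. Messages carry round numbers, and an agent executes a round once it holds its essential neighbors' messages from the previous round. Under Assumption 3, every round is eventually executed, and the values computed do not depend on the delays. There is no common clock. If each computation and transmission takes time at most $B$, then $t$ rounds finish within time $2Bt$.

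A product with $M$, $K$, $T$, $C$, or a transpose of one of these consists of local scalings and $O(1)$ summations along the rows and columns of $(a_{ij})$. It therefore takes $O(1)$ rounds of short messages. The direction is obtained by applying a symmetric *filter* $P$, constructed in Lemma 4, to random signs.

**Algorithm 1: Distributed relaxation and rounding**

1. Run (1) to obtain $(x,y)$, and initialize $u$, $g$, and the sets $J_i$.
2. Repeat $t_{\max}$ times:
   - Update $J$. Under (A2), perform the cleanup and compute $v$ and $U$.
   - Draw a vector $\xi$ of independent uniform signs, independent of $P$, and compute $(\zeta,\zeta')=P\xi$.
   - Clip each $\zeta_j$ to $[-R,R]$. Apply (2) and, under (A2), apply (4).
3. Set $\tilde y_j=\lfloor y_j\rfloor+1$ with probability $u_j$, and $\tilde y_j=\lfloor y_j\rfloor$ otherwise.

### C. Convergence Analysis

For a symmetric, entrywise nonnegative matrix $M$ with diagonal entries at least one, define
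$$\Phi(M)=\inf_{v>0}\sum_j\big((Mv)_j/v_j\big)^L .$$
We write $\Phi$ for its value at the current matrix after cleanup. A state is *regular* if $\Phi\le\Lambda^L$. In the lemmas below, expectations are conditional on the current state.

**Lemma 2 (Properties of the Potential).**

1. *We have $\lambda_{\max}(M)\le\Phi(M)^{1/L}$.*
2. *Freezing and cleanup do not increase $\Phi$, and initially $\Phi\le m(1+2Q)^L$.*
3. *In a regular state, let $\lambda_j=\ell_j^L$ and $\pi_j=v_j(Mv)_j$. Then $\frac12\pi\le\lambda\le2\pi$ and $\sum_j\lambda_j\le(1+2e^{-L})\Phi$.*

*Proof:* See Appendix B. ∎

The matrix $C$ may have more rows than there are active variables. The next lemma shows that its kernel nevertheless has a large component in the coordinates $\zeta$. Block indices $1$ and $2$ refer to $\zeta$ and $\zeta'$.

**Lemma 3 (Freedom to Move).** *In a regular state, let $J'\subseteq J$ satisfy $|J'|\le\nu/250$. Let $\Pi$ be the orthogonal projection onto the vectors in $\ker C$ whose coordinates indexed by $J'$ vanish. Then $\operatorname{tr}\Pi_{11}\ge\nu/25$.*

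*Proof:* Under (A1), the matrix $C$ has at most $20\nu/21$ rows, so $\operatorname{tr}\Pi\ge\nu/21-\nu/250\ge\nu/25$.

Now assume (A2). At most $\nu/Q$ rows are heavy. By Lemma 2,
$$\sum_{i\text{ light}}W_i\|r_i\|_1^2\le\mathbf 1^\top M\mathbf 1\le\Lambda\nu.$$
With (3), this shows that there are at most $4\Lambda\nu/W^*=\nu/Q$ forms (C2), and that
$$\operatorname{tr}M\le(1+2Q)\nu+\Lambda\nu/Q\le\Lambda_1\nu/4 .$$
There are as many forms (C3) as auxiliary unknowns. Hence $\operatorname{tr}\Pi\ge\nu-2\nu/Q-2|J'|\ge0.99\nu$.

Suppose that $\operatorname{tr}\Pi_{11}<0.04\nu$. Then $\nu\ge|H|\ge\operatorname{tr}\Pi_{22}\ge0.95\nu$. Since $\Pi$ is an orthogonal projection,
$$\|\Pi_{12}\|_F^2\le\operatorname{tr}\Pi_{11}\le0.04\nu,\qquad\|I-\Pi_{22}\|_F^2\le\operatorname{tr}(I-\Pi_{22})\le0.05\nu .$$
The identity $C\Pi=0$ gives $(I-S)\Pi_{22}=G\Pi_{12}$. By (6) and the Cauchy–Schwarz inequality,
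$$\operatorname{tr}(I-S)=\operatorname{tr}(G\Pi_{12})+\operatorname{tr}\big((I-S)(I-\Pi_{22})\big)\le(\sqrt{0.08}+\sqrt{0.15})\,\nu<0.68\nu .$$
However, $S_{jj}=M_{jj}/\ell_j\le M_{jj}/\Lambda_1$ for $j\in H$. This gives $\operatorname{tr}(I-S)\ge0.95\nu-\nu/4=0.7\nu$, a contradiction. ∎

**Lemma 4 (Local Filters).** *The agents can apply a symmetric, possibly random, matrix $P$ with $\|P\|\le1$ and $\|CP\|\le\tau g_0/R$, such that $\mathbb E\operatorname{tr}(P^2)_{11}\ge\nu/26$ in every regular state. This takes $O(\Delta L^{7/2})$ rounds with short messages, or $O(L)$ rounds with unrestricted messages.*

*Proof:* See Appendix C. ∎

For every fixed vector $\omega$ we have
$$\mathbb E(\omega^\top P\xi)^2\le\|\omega\|^2.\tag{7}$$
Let $\mathcal G$ be the event that, before clipping,
$$\|P\xi\|_\infty\le R,\qquad|\chi_i|\le R\ \text{ for all light }i,\qquad\|CP\xi\|_\infty\le\tau g_0 .$$
These conditions involve at most $3(m+p)$ linear forms in $\xi$. Each threshold is at least $R$ times the norm of its form, so Hoeffding's inequality gives $\Pr(\mathcal G^c)\le6e^{-3L}$. On $\mathcal G$ no clipping occurs. The event $\mathcal G$ is invariant under $\xi\mapsto-\xi$, so $\mathbb E[1_{\mathcal G}\zeta]=0$.

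**Lemma 5 (One Step).** *In every step, each active variable satisfies*
$$\phi_j^+-\phi_j\le\phi_j'\,(u_j^+-u_j)-\tfrac12\beta\tau^2b_j^2+\tau^2g_0.\tag{8}$$
*Let $\Psi=\sum_{j\in J}\big(8\log(2e^{3L}s_j)-\log g_j\big)$, each term of which lies in $[1,25L]$. In a regular state,*
$$\mathbb E[1_{\mathcal G}\Psi^+]\le\Big(1-\frac{\tau^2}{3000L}\Big)\Psi,\tag{9}$$
$$\mathbb E[1_{\mathcal G}\Phi^+]\le(1+\tau g_0)\Phi+2m(2\Lambda_1)^L.\tag{10}$$

*Proof:* See Appendix D. ∎

**Theorem 2 (Distributed Rounding).** *Let $\mu$ be admissible and $y\in\mathbb R^m$. Steps 2 and 3 of Algorithm 1 return $\tilde y$ with $\tilde y_j\in\{\lfloor y_j\rfloor,\lceil y_j\rceil\}$ and*
$$\mathbb E\tilde y=y,\qquad\Pr\big(F(\tilde y-y)\le\mu\big)\ge1-e^{-L},\qquad\operatorname{Var}(d^\top\tilde y)\le2000\|d\|^2 .$$
*They take $O(\Delta L^8)$ rounds with short messages, or $O(L^6)$ rounds with unrestricted messages.*

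*Proof:* Each of the $O(L^4)$ steps takes $O(L^2)$ rounds plus one application of $P$. This gives the round counts. Clipping is an odd function, so $u$ is a martingale and $\mathbb E\tilde y=y$.

*Probability of success.* Index the steps by $t\ge0$. Let $\mathcal A_t$ be the event that, at every step before $t$, the state was regular and $\mathcal G$ occurred. Since $(1+\tau g_0)^{t_{\max}}\le e^L$, Lemma 2 and (10) give
$$\mathbb E[1_{\mathcal A_t}\Phi_t]\le2(t+1)m(2e\Lambda_1)^L .$$
We have $\Lambda/(2e\Lambda_1)>e^4$. By Markov's inequality, the probability that $\mathcal A_t$ holds and state $t$ is not regular is at most $2(t+1)e^{-3L}$. Summing over $t$ and adding the failure probabilities of $\mathcal G$ gives $\Pr(\mathcal A_{t_{\max}}^c)\le e^{-2L}$.

By (9), we have $\mathbb E[1_{\mathcal A_{t_{\max}}}\Psi_{t_{\max}}]\le25Lm\,e^{-4L}\le e^{-2L}$, while $\Psi\ge1$ unless $J$ is empty. A frozen $u_j$ is within $2e^{-3L}$ of an integer. So if all variables are frozen, step 3 rounds each to its nearest integer except with probability $2e^{-2L}$.

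Call a run *successful* if $\mathcal A_{t_{\max}}$ holds, all variables freeze, and step 3 rounds to nearest integers. A run is successful with probability at least $1-4e^{-2L}\ge1-e^{-L}$. We now bound the increase of $\sum_ja_{ij}u_j$ in a successful run. Step 3 contributes at most $2me^{-3L}\le0.01$.

*Row error under (A1).* While row $i$ appears in $C$, it increases by at most $t_{\max}\tau^2g_0/20=\frac1{20}$ in total. Afterwards its active entries have 1-norm at most $\frac{21}{20}$, and each $u_j$ stays in $[0,1]$. The total is at most $1.11<1/0.9$, as required.

*Row error under (A2).* Pruning occurs only when $m_i<Q$. Pruning $j$ lowers $\sqrt{m_i}$ by at least $a_{ij}^2/(2\sqrt{m_i})\ge|a_{ij}|/(2\sqrt Q)$. Hence the pruned entries have 1-norm at most $2Q$, as in [7], and their later movement contributes at most $2Q$. While the row is heavy, (C1) bounds its total increase by $t_{\max}\tau^2g_0=1$.

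Now consider the steps during which the row is light with a fixed scale $q$. By the definition of $\chi_i$, followed by (8) and (4),
$$\sum_{j\in J_i}\frac{a_{ij}}{\sqrt q}(u_j^+-u_j)=\tau\chi_i-\sum_{j\in J_i}r_{ij}\phi_j'(u_j^+-u_j)\le\frac1\gamma\log\frac{W_i^+}{W_i}-\sum_{j\in J_i}r_{ij}(\phi_j^+-\phi_j)+\tau^2g_0 .$$
Sum over these steps. Each $j$ belongs to $J_i$ for an initial segment of them, with constant $r_{ij}$. The energy terms therefore telescope to at most $1$. The last terms also sum to at most $1$.

The weight starts at $q^2<W^*$. A step that starts below $W^*$ multiplies it by at most $e^{\gamma\tau R}$. By (C2), all steps that start at or above $W^*$ together multiply it by at most $e^\gamma$. Hence $W_i\le2W^*=57600Q^2$ throughout. Scales never increase, so summing over $q=2^{-l}Q$ bounds the total error by
$$2Q+1.01+\sum_{l\ge0}64\cdot2^{-l/2}\big(10^6\log(57600\cdot4^l)+2\big)<3.2\cdot10^9<C_0 .$$
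In both cases, $F(\tilde y-y)\le\mu$.

*Variance.* Summing (8) over the steps in which $j$ is active and taking expectations gives $\mathbb E\sum_t\tau^2b_j^2\le4/\beta=960$. The sum $\Sigma=\sum_t1_{\mathcal G_t}\sum_{j\in J}\tau d_jb_j\zeta_j$ has martingale increments, so (7) gives $\mathbb E\Sigma^2\le960\|d\|^2$. In a successful run, $|d^\top(\tilde y-y)-\Sigma|\le2e^{-3L}\|d\|_1\le\|d\|$. Otherwise $(d^\top(\tilde y-y))^2\le m\|d\|^2$, and this case has probability at most $1/m$. The variance is therefore at most $(2\cdot960+2+1)\|d\|^2$. ∎

*Proof of Theorem 1:* By Lemma 1, step 1 deterministically returns $(x,y)\in Z$ with $Ex+Fy\le h-\mu$ and cost at most $\mathrm{OPT}(\mu)+3\varepsilon\Gamma$. By Assumption 1, rounding up or down stays in $Z$. Theorem 2 and $e^{-L}\le\eta$ now give parts 1–3.

For part 4, number the rounding attempts. A dual agent that sees a violation floods the next number through its connected component, and agents restart from $y$ with fresh randomness. In each component, every attempt is feasible with probability at least $1-\eta$, and the first feasible attempt is never abandoned. The final point differs from the first attempt with probability at most $\eta$, and then the cost changes by at most $\Gamma$. ∎

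## V. Example and Lower Bounds

**Example 1 (Balanced Assignment).** Suppose that each binary variable belongs to two groups, each group $S_i$ has $\Delta$ members, and we require $|\sum_{j\in S_i}y_j-n_i|\le5$ for integer targets $n_i$. Suppose also that the targets can be met exactly by a fractional point.

Each group gives two rows, so $\kappa_1=4$. Assumption 2 holds with $\mu=4.5\cdot\mathbf 1$ for every $\Delta$. In [1], each right-hand side is raised by less than $1$ and lowered by $\Delta/2$. Adding the two rows of a group shows that the resulting set is empty once $\Delta\ge12$. These problems are thus covered by Theorem 1, although they are not granular in the sense of [1], [2].

**Proposition 1 (The Order of the Margin Is Optimal).** *There are arbitrarily large infeasible instances of Problem 1 whose relaxations satisfy Slater's condition after tightening by $(\kappa_2/3)\mathbf 1$.*

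*Proof:* We use the classical Hadamard example. Let $\mathsf H$ be a Hadamard matrix of order $m$, and let $F$ stack $\mathsf H$ and $-\mathsf H$. Take $Z=[0,1]^m$ and $h=\frac12F\mathbf 1+0.49\sqrt m\,\mathbf 1$. Since $\kappa_2/3=\sqrt{2m}/3<0.49\sqrt m$, the point $\frac12\mathbf 1$ is a Slater point. Every binary $y$ has $\|\mathsf H(y-\frac12\mathbf 1)\|^2=m^2/4$. So some entry of this vector has absolute value at least $\sqrt m/2$, and $y$ is infeasible. ∎

On these matrices the margin of [1] is $m/2$, while ours is $O(\sqrt m)$.

**Proposition 2 (Communication Is Necessary).** *There are instances satisfying Assumptions 1 and 2, with $\Delta=5$ and bounded $w$, on which finding a feasible point with high probability takes $\Omega(\log\log p)$ rounds, even with unrestricted messages.*

*Proof:* Let $F$ be a signed incidence matrix of a 5-regular graph on $p$ vertices. Take $Z=[0,1]^m$ and $h=\frac12F\mathbf 1+2.4\cdot\mathbf 1$, with one agent per row and per variable. The margin $2.3\cdot\mathbf 1$ satisfies (A1), and $\frac12\mathbf 1$ is a Slater point.

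A binary $y$ encodes an orientation in which vertex $i$ has in-degree $\frac52+f_i^\top(y-\frac12\mathbf 1)$. Thus $y$ is feasible exactly when the orientation has no sink. A round of the agents can be simulated in $O(1)$ rounds on the graph. Brandt et al. [23] proved that, on $p$-vertex regular graphs of fixed degree at least three, finding a sinkless orientation with high probability takes $\Omega(\log\log p)$ rounds. ∎

## VI. Conclusion

Local coordination among essential neighbors reduces the Slater margin needed for distributed rounding from half a row's 1-norm to a constant times the largest column 2-norm, which is the optimal order. Feasibility is reached in finite time, and the rounding is unbiased.

The results are theoretical. The constant $C_0$ and the round counts are large, we have not optimized them, and we report no simulations. We do not know whether the factor $\Delta$ is necessary with short messages, or where the true round complexity lies between the bounds of Proposition 2 and Theorem 2.

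## Appendix

### A. Proof of Lemma 1

Let $z_\mu$ solve Problem 2, and put $z^\circ=(1-\varepsilon)z_\mu+\varepsilon\bar z$. Then $\psi_i(z^\circ)\le0$ for all $i$, so $\mathrm{Pen}(z^\circ)\le\varepsilon\Gamma$. Also $c^\top z^\circ\le\mathrm{OPT}(\mu)+\varepsilon\Gamma$.

Define the convex function $D(z)=c^\top(z-z^\circ)+\mathrm{Pen}(z)-\varepsilon\Gamma$. It satisfies $D(z^\circ)\le0$, and $\mathrm{Pen}\le D+2\Gamma$ on $Z$. Convexity and the choice of $z^\sharp$ give $\nabla D(z)^\top(z^\sharp-z)\le-D(z)$.

A step changes each $k\psi_i$ by at most $\delta kw\le1$. Using $e^t\le1+t+t^2$ for $|t|\le1$, and $(\delta kw)^2=\delta\varepsilon/8$, we obtain
$$D(z^+)\le(1-\delta)D(z)+\frac{\delta\varepsilon}8\big(D(z)+2\Gamma\big).$$
Hence $\max\{0,D-\varepsilon\Gamma/2\}$ is multiplied by at most $1-\delta/2$ in each step. Initially $D\le2\Gamma e^{kw}$, because $\psi_i\le w$ on $Z$. So $D\le\varepsilon\Gamma$ after $\lceil(2/\delta)(kw+\log(4/\varepsilon))\rceil$ steps.

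At that point $c^\top z\le c^\top z^\circ+2\varepsilon\Gamma$ and $\mathrm{Pen}(z)\le3\Gamma$. The latter gives $e^{k\psi_i(z)}\le3p/\varepsilon$, that is, $\psi_i(z)\le\varepsilon$. This is feasibility for Problem 2. ∎

### B. Proof of Lemma 2

The map $v\mapsto(Mv)^{(L-1)/(L+1)}$ contracts the complete metric $\|\log v-\log v'\|_\infty$ on positive vectors by the factor $(L-1)/(L+1)$. Let $v^*$ be its fixed point, and put $L'=2L/(L-1)$. Then
$$\big((Mv^*)_j/v_j^*\big)^L=v_j^*(Mv^*)_j=(v_j^*)^{L'}.\tag{11}$$
For any $v>0$ and any $\omega$, we have $2\omega_j\omega_l\le\omega_j^2v_l/v_j+\omega_l^2v_j/v_l$. With Hölder's inequality, this gives
$$\omega^\top M\omega\le\sum_j\omega_j^2\frac{(Mv)_j}{v_j}\le\|\omega\|_{L'}^2\Big(\sum_j\big((Mv)_j/v_j\big)^L\Big)^{1/L}.$$
By (11), equality holds at $v=\omega=v^*$. Therefore $v^*$ attains the infimum defining $\Phi$, and
$$\Phi(M)^{1/L}=\max_{\omega\ne0}\ \omega^\top M\omega/\|\omega\|_{L'}^2 .$$
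Part 1 follows because $\|\omega\|_{L'}\le\|\omega\|$. The two formulas for $\Phi$ also show that it is monotone in the entrywise order and in the semidefinite order, and that it does not increase on passing to a principal submatrix.

For part 2, carry out the changes in two stages. First restrict to the new $J$, set removed entries of each $r_i$ to zero, and delete the rank-one terms of rows whose scale changes. This does not increase $\Phi$. Next, suppose that a scale drops from $q$ to $q'$, so that $q'\le q/2$. If $q'>0$, the new rank-one term satisfies
$$q'^2r_ir_i^\top\preceq q'^2\operatorname{diag}(r_i)\preceq q'\operatorname{diag}(a_{ij}^2)_{j\in J}.$$
In all cases the row's new contribution is at most $2q'\operatorname{diag}(a_{ij}^2)\preceq q\operatorname{diag}(a_{ij}^2)$, which is the term it replaces. The same estimate gives $M\preceq(1+2Q)I$ initially.

For part 3, the loads at $v^*$ lie in $[1,\Lambda]$, so (11) gives $\|\log v^*\|_\infty\le L\log\Lambda$. After $L^2$ iterations,
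$$\|\log v-\log v^*\|_\infty\le e^{2-2L}L\log\Lambda.$$
Hence $\log\lambda_j$ and $\log\pi_j$ are both within $e^{-L}$ of the logarithm of the common value in (11). Both claims follow. ∎

### C. Proof of Lemma 4

*Short messages.* We first show that $\|C\|\le20\Delta$. By Cauchy–Schwarz, the matrix $(a_{ij}b_j)$ has norm at most $\sqrt\Delta$. This settles case (A1) and bounds the rows (C1). By (3) and (6), the rows (C2) and (C3) have squared norm at most $5$. Each unknown occurs in at most $2\Delta^2$ of them. Thus $\|C\|^2\le\Delta+10\Delta^2$ under (A2).

Let $N$ be the least odd integer with $N\ge20\Delta R/(\tau g_0)$, so that $N=O(\Delta L^{7/2})$. Up to sign, $\sin(N\arcsin t)$ is the odd Chebyshev polynomial of degree $N$. Hence there is a polynomial $\varphi$ of degree $(N-1)/2$ with
$$\varphi(t^2)=\frac{\sin(N\arcsin t)}{Nt}.$$
It satisfies $\varphi(0)=1$, and $|\varphi(t^2)|\le1$ and $|t\varphi(t^2)|\le1/N$ for $t\in[0,1]$.

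Take $P=\varphi\big(C^\top C/(20\Delta)^2\big)$, which can be applied in $O(N)$ rounds. Then $\|P\|\le1$ and $\|CP\|\le20\Delta/N\le\tau g_0/R$. Moreover, $P^2$ dominates the orthogonal projection onto $\ker C$. Lemma 3 with $J'=\emptyset$ gives the trace bound.

*Unrestricted messages.* We use the random shifts of [22]. Distances are taken in the bipartite graph of nonzeros of $(a_{ij})$. Each $l\in J$ draws an independent exponential variable $t_l$ of rate $10^{-5}$, capped at $4\cdot10^5L$. The *center* of $j\in J$ is the $l$ that maximizes $t_l-\operatorname{dist}(l,j)$. Let $J'$ consist of those $j$ for which the largest value exceeds the second largest by at most $4$. Centers lie within distance $O(L)$, and both they and $J'$ can be found in $O(L)$ rounds.

Without the cap, memorylessness shows that the lead stochastically dominates an exponential variable of rate $10^{-5}$. Thus $\Pr(j\in J')\le4\cdot10^{-5}$ for the uncapped shifts. The cap is reached with probability at most $me^{-4L}\le0.01$. By Markov's inequality, $|J'|\le\nu/250$ with probability at least $0.98$.

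Take $P=\Pi$, the projection defined as in Lemma 3 for this $J'$. Then $CP=0$, and in a regular state $\mathbb E\operatorname{tr}(P^2)_{11}\ge0.98\nu/25\ge\nu/26$.

Two variables that occur in the same row of $C$ are within distance $4$. If neither is in $J'$, they have the same center. Indeed, otherwise their two leads would sum to more than $8$, while the triangle inequality bounds this sum by $8$. So $\Pi$ is block diagonal over the centers. Each center collects its part of $C$ and $\xi$, projects, and returns the result, in $O(L)$ rounds. ∎

### D. Proof of Lemma 5

*Proof of (8).* Drop the index $j$. For fixed $g\le1$, the second derivative of $3s+s^2g$ in $u$ is at most $-4$. Changing $u$ therefore increases the energy by at most $\phi'(u^+-u)-2(u^+-u)^2$. Since $\frac12\le(s^+/s)^2\le2$, changing $g$ afterwards adds
$$(s^+)^2(g^+-g)\le(s^+)^2\tau^2(g\zeta^2-\beta g+\beta g_0)\le2(u^+-u)^2-\tfrac12\beta\tau^2b^2+\tau^2g_0 .$$
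Adding the two bounds proves (8).

*Proof of (9).* We have
$$s^+/s=\big(1+\tau(1-u)\sqrt g\,\zeta\big)\big(1-\tau u\sqrt g\,\zeta\big).$$
Using $\log(1+t)\le t-t^2/4$ for $|t|\le\frac14$, and $u^2+(1-u)^2\ge\frac12$, we get
$$8\log(s^+/s)\le8\tau(1-2u)\sqrt g\,\zeta-\tau^2g\zeta^2 .$$
If $g>\frac12$, the last term is at most $-\tau^2\zeta^2/2$, and $\log(g^+/g)\ge\log(1-\beta\tau^2)\ge-2\beta\tau^2$. If $g\le\frac12$, the cap in (2) is inactive, and
$$\log(g^+/g)\ge\log(1+\tau^2\zeta^2-\beta\tau^2)\ge\tau^2\zeta^2/2-2\beta\tau^2 .$$
In either case, the term of $\Psi$ increases by at most a linear function of $\zeta_j$ plus $2\beta\tau^2-\tau^2\zeta_j^2/2$. The term remains nonnegative, so deleting it when $j$ freezes cannot increase $\Psi$.

The linear parts have zero expectation on $\mathcal G$. Since $\|P\xi\|^2\le2\nu$, Lemma 4 gives
$$\mathbb E[1_{\mathcal G}\|\zeta\|^2]\ge\nu/26-12\nu e^{-3L}\ge\nu/30.$$
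Therefore $\mathbb E[1_{\mathcal G}\Psi^+]\le\Psi-\tau^2\nu/120$. Now use $\Psi\le25L\nu$.

*Proof of (10).* By Lemma 2, it suffices to bound $\Phi(M^+)$, where $M^+$ has the new weights and all other data unchanged. Use the test vector $v_j^+=v_je^{\gamma\tau\theta_j}$, and put $\ell_j^+=(M^+v^+)_j/v_j^+$. Then $\Phi(M^+)\le\sum_j(\ell_j^+)^L$.

The ratio $\ell_j^+/\ell_j$ is a weighted average of numbers $e^{t}$. For each light row $i$ and each $l\in J$, the weight $W_ir_{ij}r_{il}v_l/(Mv)_j$ is placed on
$$t=\gamma\tau(\chi_i+\theta_l-\theta_j)-\tfrac12\gamma\beta\tau^2V_i,$$
and the remaining weight is placed on $t=0$. On $\mathcal G$ we have $|t|\le\frac12$. In particular, $\ell_j^+\le2\Lambda_1$ for $j\notin H$.

Define $N_j=(K\chi^2+T\theta^2+\theta^2+KV)_j$, using the values before clipping. From $e^t\le1+t+t^2$ we obtain, on $\mathcal G$,
$$\ell_j^+/\ell_j\le1+\gamma\tau(K\chi+T\theta-\theta)_j-\tfrac12\gamma\beta\tau^2(KV)_j+4\gamma^2\tau^2N_j .$$
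For $j\in H$, the form (C3) and $U_j\le1$ give $|(K\chi+T\theta-\theta)_j|\le\tau g_0$ on $\mathcal G$. Also $\tau N_j\le4\tau R^2=32$ on $\mathcal G$. Raise the inequality to the power $L=1/\tau$, and use $e^{t_1-t_2}\le1+2t_1-t_2/2$ for $t_1,t_2\in[0,1]$. This gives
$$1_{\mathcal G}(\ell_j^+)^L\le\lambda_j\big(1+2\gamma\tau g_0+8\gamma^2\tau N_j-\tfrac14\gamma\beta\tau(KV)_j\big),\qquad j\in H.\tag{12}$$
The right side is always nonnegative, so (12) also holds off $\mathcal G$. By (7), (3), and (5),
$$\mathbb EN_j\le(3KV+TU+U)_j\le4U_j .$$

Symmetry of $M$ gives $\pi^\top T=\pi^\top$. Since $U=\sum_{l=0}^{L-1}2^{-l}T^lKV+2^{-L}\mathbf 1$, part 3 of Lemma 2 yields
$$\lambda^\top U\le2\pi^\top U\le8\lambda^\top KV+2^{2-L}\lambda^\top\mathbf 1 .$$
Take expectations in (12) and sum over $H$. Extending the sum of the negative terms to all of $J$ costs at most $m\Lambda_1^L$. The indices outside $H$ contribute at most $m(2\Lambda_1)^L$. Thus
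$$\mathbb E[1_{\mathcal G}\Phi^+]\le(1+2\gamma\tau g_0+2^{-L})\lambda^\top\mathbf 1+\gamma\tau\big(256\gamma-\tfrac14\beta\big)\lambda^\top KV+2m(2\Lambda_1)^L .$$
The middle term is nonpositive because $256\gamma<1/960$. Finally, $\lambda^\top\mathbf 1\le(1+2e^{-L})\Phi$ and $\tau g_0=1/(12000L^3)$, which gives (10) for $L\ge L_0$. ∎
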